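# A Short Proof of the AdaptSFL Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) averages the server-side layers of a model in every round and the client-side layers once every $I$ rounds. The main theorem of Lin *et al.* on AdaptSFL bounds the resulting average squared gradient norm in terms of $I$ and the split point. In this paper, we prove that theorem by five inequalities and a telescoping sum. The proof needs no per-device drift lemma, no separate treatment of the two sub-models' gradients, and no case distinction on $I$. It keeps the original assumptions and range of learning rates, and it lowers the coefficient $4I^2$ to $(I-1)(2I-1)/6$. A two-device example shows that this coefficient is within a factor of two of the best possible. The example also refutes one step of the original derivation, which our proof does not use.

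## I. Introduction

Edge devices often hold useful data but lack the resources to train a deep network. Split federated learning (SFL) [1] leaves the first layers of the network on the devices and moves the others to a server. Two decisions then govern training: where to cut the network, called model splitting (MS), and how often to average the client-side layers, called client-side model aggregation (MA).

The AdaptSFL framework of Lin *et al.* [2] makes both decisions by means of a convergence bound, [2, Theorem 1]. Its proof first bounds the distance of each device from the averaged model. It then divides the update, the noise, and the gradient error into client-side and server-side parts, estimates these separately, and recombines them.

Much of this work can be avoided. Descent depends only on the error of the whole averaged gradient, and smoothness bounds that error by the mean squared distance of the device models from their average. This quantity can only increase if the average is replaced by another common point. Measured from the last aggregated client-side model, each distance is just that of a few gradient steps. Our contributions are as follows.

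- We give a short, self-contained proof of [2, Theorem 1] at full strength, with a drift term at least twelve times smaller.
- We show that the new coefficient cannot be improved by more than a factor of two. The example used for this is independent of the proof of the main theorem.

Section II reviews related work, and Section III describes the training procedure. Section IV states the bound, Section V examines its tightness, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Several analyses of stochastic gradient descent (SGD) supply the tools used here. Ghadimi and Lan [3] bound the average squared gradient norm by telescoping a descent inequality. Ajalloeian and Stich [4, Lemma 2] give such an inequality for biased gradients. Their bias is a pointwise bounded function of the current iterate, whereas the bias in SFL depends on the history, but our first two inequalities are the same calculation. Stich [5] studies local SGD through the averaged iterate, following Mania *et al.* [6]. Measuring the spread of the local models from the last synchronized model is an idea we take from [5, Lemma 3.3]; see also Li *et al.* [7, Lemma 3].

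The closest earlier proof is that of Yu *et al.* [8, Lemma 1 and Theorem 1]. It covers the unsplit case with coefficient $4I^2$, and the proof in [2] follows it block by block.

For SFL itself, Han *et al.* [9] analyze heterogeneous data by separating the server-side and client-side updates. Li *et al.* [10] treat the reuse of stale activations with a client-side drift lemma. Zhao *et al.* [11] allow the cuts to change at every step, using a recursion for the "age" of each layer copy and a disagreement lemma for each device and layer. Their result is more general than ours, and it already charges each round for the time elapsed since aggregation. For a fixed common cut, $N\ge2$ equally weighted devices, and complete intervals, their drift term is $4(1-1/N)^2\ge1$ times ours. With unequal cuts, theirs can be smaller.

We claim no new general inequality. Our contribution is to show that the calculations of [4] and [5], applied to the whole gradient, suffice for the theorem of [2]. The resulting proof is the simplest we know of, and Section IV lists the steps it removes.

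## III. The SFL Framework

### A. System Model

There are $N$ devices and a model $\mathbf w$ with $L$ layers. The objective is

$$
f(\mathbf w)=\frac1N\sum_{i=1}^N f_i(\mathbf w),\qquad f_i(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(\mathbf w;\xi)],
\tag{1}
$$

which may be non-convex and has a finite infimum $f^*$.

Devices may have different cut layers, and $L_c$ denotes the deepest one. We write $\mathbf w=[\mathbf h_s;\mathbf h_c]$, where the client-side block $\mathbf h_c$ consists of layers $1,\dots,L_c$ and the server-side block $\mathbf h_s$ consists of the rest. In AdaptSFL, each device has its own copy of $\mathbf h_c$, even if part of that copy is stored on the server. The cuts therefore affect the iterates only through $L_c$.

### B. The Training Procedure

Let $\mathbf w_i^t=[\mathbf h_s^t;\mathbf h_{c,i}^t]$ be the model of device $i$ at the end of round $t$, with $\mathbf w_i^0=\mathbf w^0$. Dropping the device index denotes the average over devices. For example, $\mathbf w^t=\frac1N\sum_i\mathbf w_i^t$. Round $t\ge1$ has two stages.

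*a. Split Training Stage:* Each device draws $\xi_i^t\sim\mathcal D_i$, independently of the other devices and of the past. Back-propagation yields $\mathbf g_i^t=[\mathbf g_{s,i}^t;\mathbf g_{c,i}^t]=\nabla F_i(\mathbf w_i^{t-1};\xi_i^t)$, whose mean given the past is $\nabla f_i(\mathbf w_i^{t-1})$. With learning rate $\gamma$, the updates are

$$
\mathbf h_s^t=\mathbf h_s^{t-1}-\gamma\,\mathbf g_s^t,\qquad
\mathbf h_{c,i}^t=\mathbf h_{c,i}^{t-1}-\gamma\,\mathbf g_{c,i}^t.
\tag{2}
$$

*b. Client-side Model Aggregation Stage:* If $I$ divides $t$, every $\mathbf h_{c,i}^t$ is then replaced by the average $\mathbf h_c^t$.

Aggregation preserves the average, so in every round

$$
\mathbf w^t=\mathbf w^{t-1}-\gamma\,\mathbf g^t.
\tag{3}
$$

## IV. Convergence Analysis of AdaptSFL

Let $\sigma_j^2$ and $G_j^2$ be the layer-wise variance and second-moment constants of [2], and put

$$
\sigma^2=\sum_{j=1}^{L}\sigma_j^2,\qquad G^2=\sum_{j=1}^{L_c}G_j^2,\qquad \vartheta=f(\mathbf w^0)-f^*.
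$$

**Assumption 1** (*Smoothness*). *Every $\nabla f_i$ exists and is $\beta$-Lipschitz.*

**Assumption 2** (*Variance and client-side second moment*). *For all $i$ and $\mathbf w$,*

$$
\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F_i(\mathbf w;\xi)-\nabla f_i(\mathbf w)\|^2\le\sigma^2,\qquad
\mathbb E_{\xi\sim\mathcal D_i}\|\nabla_{\mathbf h_c}F_i(\mathbf w;\xi)\|^2\le G^2.
$$

These are the assumptions of [2], except that we need no second-moment bound on the server-side layers. Integrating $\nabla f$ along a segment gives the usual consequence of Assumption 1:

$$
f(\mathbf w+\mathbf u)\le f(\mathbf w)+\langle\nabla f(\mathbf w),\mathbf u\rangle+\frac\beta2\|\mathbf u\|^2.
\tag{4}
$$

By induction on $t$, the iterates have finite second moments, so all expectations below are finite.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/\beta$. For all integers $I,R\ge1$,*

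$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla f(\mathbf w^{t-1})\|^2
\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}{N}+C_I\,\beta^2\gamma^2G^2,
\tag{5}
$$

*where*

$$
C_I=\frac1I\sum_{k=0}^{I-1}k^2=\frac{(I-1)(2I-1)}6.
$$

*Proof.* The proof is given in Appendix A. ∎

Theorem 1 of [2] is (5) with $\mathbb 1_{\{I>1\}}4I^2$ in place of $C_I$. It follows at once, since $C_1=0$ and $C_I\le I^2/3$.

**Remark 1:** The proof keeps the standard pattern of descent and telescoping, and removes the following steps.

- *The per-device drift lemma.* The proofs in [2], [8], and [11] bound each device's distance from the moving average. In [2] and [8], this means unrolling both trajectories, separating them, and estimating each one, which costs the factor $4$. We never estimate the displacement of the averaged trajectory over an interval.
- *The blockwise estimates.* The proof in [2] bounds the update and the gradient error once per sub-model, and [11] tracks an age for each device and layer. We bound each quantity once, as a whole vector.
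- *The case $I=1$.* No indicator is carried through the argument, because the error estimate vanishes by itself after each aggregation.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\varepsilon>\beta\gamma\sigma^2/N+C_I\beta^2\gamma^2G^2$. The left side of (5) is at most $\varepsilon$ whenever*

$$
R\ge\frac{2\vartheta}{\gamma\left(\varepsilon-\beta\gamma\sigma^2/N-C_I\beta^2\gamma^2G^2\right)}.
\tag{6}
$$

This is a rearrangement of (5).

**Insights:** A step taken $k$ rounds after an aggregation has a mean squared bias of at most $(\beta\gamma kG)^2$. MS determines $G$, and client-side MA determines the range of $k$. The last term of (5) is the average of these costs over one interval.

**Remark 2:** The algorithm in [2] may choose a new interval and new cuts at each aggregation. Bound (5) still holds if these choices depend only on the past and never exceed $I$ and $L_c$. To see this, let $k_t$ be the number of rounds since the last aggregation. The event $\{k_t=k\}$ and the cuts then in force are determined at time $t-k$. Applying (8) in Appendix A conditionally on the history at that time bounds the mean squared bias by $\beta^2\gamma^2G^2\,\mathbb E[k_t^2]$. The final averaging of $k_t^2$ is valid on every sample path.

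## V. Tightness of the Bound

This section shows that the short proof gives away little in the drift term.

**Theorem 2.** *Let $I\ge2$ and $C<(I-1)^2/4$. There is a noiseless instance with two devices and two scalar layers that satisfies the hypotheses of Theorem 1, and for which (5) with $C$ in place of $C_I$ fails for all large $R$.*

*Proof.* The proof is given in Appendix B. ∎

The ratio of $C_I$ to $(I-1)^2/4$ is $\frac{2(2I-1)}{3(I-1)}$. It equals $2$ at $I=2$ and decreases to $4/3$. The instance gives the two devices opposite linear terms, as in the lower bound for federated averaging of Karimireddy *et al.* [12].

**Remark 3:** In [2, Appendix B], the server-side part of the gradient error is set to zero on the ground that all devices share $\mathbf h_s$. This step is not valid in general, because $\nabla_{\mathbf h_s}f_i$ also depends on $\mathbf h_{c,i}$. In the instance of Theorem 2, the entire gradient error lies in the server-side block. The statement of [2, Theorem 1] is nevertheless correct, as Theorem 1 shows.

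## VI. Conclusions

We proved the AdaptSFL convergence bound from one descent estimate and one bias estimate, both applied to the whole gradient. This shortens the argument, avoids an invalid step, and gives a drift coefficient within a factor of two of optimal. We have not determined the best coefficient, which lies between $(I-1)^2/4$ and $(I-1)(2I-1)/6$.

## Appendix

### A. Proof of Theorem 1

Fix $t\ge0$, and write

$$
k=t\bmod I,\qquad \mathbf a=\nabla f(\mathbf w^t),\qquad \mathbf v=\frac1N\sum_{i=1}^N\nabla f_i(\mathbf w_i^t).
$$

Given the first $t$ rounds, $\mathbf g^{t+1}$ is an average of $N$ independent vectors, each of variance at most $\sigma^2$. It has mean $\mathbf v$, and hence second moment at most $\|\mathbf v\|^2+\sigma^2/N$. Using (3) and (4), and then $\beta\gamma\le1$, we obtain

$$
\begin{aligned}
\frac2\gamma\,\mathbb E\big[f(\mathbf w^{t+1})-f(\mathbf w^t)\big]
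&\le\mathbb E\big[-2\langle\mathbf a,\mathbf v\rangle+\beta\gamma\|\mathbf v\|^2\big]+\frac{\beta\gamma\sigma^2}N\\
&\le\mathbb E\|\mathbf v-\mathbf a\|^2-\mathbb E\|\mathbf a\|^2+\frac{\beta\gamma\sigma^2}N.
\end{aligned}
\tag{7}
$$

The bias $\mathbf v-\mathbf a$ is the average of the vectors $\nabla f_i(\mathbf w_i^t)-\nabla f_i(\mathbf w^t)$, so

$$
\mathbb E\|\mathbf v-\mathbf a\|^2
\overset{(a)}{\le}\frac{\beta^2}N\sum_{i=1}^N\mathbb E\|\mathbf h_{c,i}^t-\mathbf h_c^t\|^2
\overset{(b)}{\le}\frac{\beta^2}N\sum_{i=1}^N\mathbb E\|\mathbf h_{c,i}^t-\mathbf h_c^{t-k}\|^2
\overset{(c)}{\le}\beta^2\gamma^2k^2G^2.
\tag{8}
$$

Here (a) uses convexity of $\|\cdot\|^2$ and Assumption 1, since $\mathbf w_i^t$ and $\mathbf w^t$ have the same server-side block. Step (b) holds because the average of $N$ points minimizes the sum of squared distances to them. Step (c) is the triangle inequality in $L^2$: by (2), $\mathbf h_{c,i}^t-\mathbf h_c^{t-k}$ is a sum of $k$ steps, each of root mean square length at most $\gamma G$.

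Insert (8) into (7) and average over $t=0,\dots,R-1$. The left side telescopes to at least $-2\vartheta/(\gamma R)$. The values of $k$ form runs $0,1,\dots,m-1$ with $m\le I$, so the average of $k^2$ is at most $C_I$. This gives (5). ∎

### B. Proof of Theorem 2

Let $x$ be the client-side parameter and $y$ the server-side parameter. For $M>1$ and $\delta>0$, give the two devices the losses

$$
f_\pm(x,y)=\mp(Mx+\sin x\sin y)-\delta\cos y,
$$

so that $f=-\delta\cos y$. Use exact gradients and start at the origin. Then $\sigma=\vartheta=0$.

The Hessian of $\sin x\sin y$ has eigenvalues $\cos(x+y)$ and $-\cos(x-y)$. Thus Assumptions 1 and 2 hold with $\beta=1+\delta$ and $G=M+1$. The server-side gradients are bounded as well, so the instance meets all the assumptions of [2]. Take $\gamma$ small enough that $\beta\gamma\le1$ and $\gamma IG\le\pi/2$.

By induction, the devices hold $(\pm u_t,y_t)$ after round $t$, where

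$$
\begin{aligned}
u_{t+1}&=u_t+\gamma(M+\cos u_t\sin y_t),\\
y_{t+1}&=y_t+\gamma(\sin u_t\cos y_t-\delta\sin y_t),
\end{aligned}
\tag{9}
$$

except that $u_{t+1}=0$ when $I$ divides $t+1$. With $k_t=t\bmod I$, it follows that

$$
0\le\gamma k_t(M-1)\le u_t\le\gamma IG\le\pi/2.
\tag{10}
$$

Put $\theta=\arctan(\gamma IG/\delta)$. For fixed $u_t$, the map $y_t\mapsto y_{t+1}$ has derivative at least $1-\beta\gamma\ge0$. It sends $0$ to a nonnegative number. It sends $\theta$ to at most $\theta$, because $\sin u_t\le\gamma IG=\delta\tan\theta$. Hence $y_t\in[0,\theta]$ for all $t$, and $\|\nabla f(\mathbf w^t)\|=\delta\sin y_t$.

Summing the second line of (9) and using (10) gives

$$
\frac1R\sum_{t=0}^{R-1}\|\nabla f(\mathbf w^t)\|
=\frac1R\sum_{t=0}^{R-1}\sin u_t\cos y_t-\frac{y_R}{\gamma R}
\ge\frac{\cos\theta}R\sum_{t=0}^{R-1}\sin\big(\gamma k_t(M-1)\big)-\frac\theta{\gamma R}.
$$

A mean of squares is at least the square of the mean, so

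$$
\liminf_{R\to\infty}\frac{1}{\beta^2\gamma^2G^2R}\sum_{t=0}^{R-1}\|\nabla f(\mathbf w^t)\|^2
\ge\left(\frac{\cos\theta}{\beta\gamma GI}\sum_{k=0}^{I-1}\sin\big(\gamma k(M-1)\big)\right)^2.
$$

As $\gamma\to0$, the right side tends to

$$
\frac{(I-1)^2}4\left(\frac{M-1}{(1+\delta)(M+1)}\right)^2.
$$

Choose $M$ large and $\delta$ small so that this limit exceeds $C$, and then choose $\gamma$ small enough. Since $\sigma=\vartheta=0$, bound (5) with coefficient $C$ fails for all large $R$. ∎

In this instance, the bias $\mathbf v-\mathbf a$ has client-side component $0$ and server-side component $-\sin u_t\cos y_t$. The latter is nonzero whenever $I$ does not divide $t$, which justifies Remark 3.
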